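# Faster PAC-Bayes Rates for Meta-Learning from One Held-Out Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner that stores information about its training tasks may perform worse on new ones. Yin et al. (2020) bound this gap by roughly $\sqrt{\mathrm{KL}/K}+\sqrt{\mathrm{KL}/n}$, where $n$ is the number of tasks, $K$ is the number of validation points per task, and $\mathrm{KL}$ measures the information in the weights. Standard inequalities remove the first term. The second cannot be avoided by any choice of posterior.

We show that a small change at meta-test time avoids it, with no additional data. Occasionally, one task training example is held out and used to compare the learned model with a challenger. Uniformly over posteriors and for every bounded loss, the complexity term becomes $\sqrt{(\gamma+1/K)\mathrm{KL}/n}+\mathrm{KL}/n$. The observable quantity $\gamma$ measures reliance on a single task training example, and it vanishes for memorizing models. Holding out $k$ examples gives a guarantee that remains informative until $\mathrm{KL}$ is of order $n\min\{k,K\}$. We complement both results with lower bounds that hold for all learners.

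## 1 Introduction

Meta-learning uses a collection of tasks to learn how to solve a new task from a few examples. In many applications, tasks are the scarce resource: another image of a known object is easier to obtain than another object. A useful theory should therefore say how much information a meta-learner can safely extract from each task.

Yin et al. (2020) observed that meta-learners can memorize their training tasks, and proposed penalizing the divergence $\mathrm{KL}$ between a distribution over weights and a prior. They justified the penalty with a PAC-Bayes bound containing a task-level term of order $\sqrt{\mathrm{KL}/n}$. Later bounds on the same error reduce this term when the training error is small or varies little across tasks. When tasks are difficult and differ from each other, the term remains, however much data each task provides.

Our starting point is that the variation responsible for this term can also be used for prediction. Two models are hard to rank from $n$ tasks when each wins on some of them. In that situation, even one labeled example from a new task helps to choose between them. The estimation error is proportional to the typical difference between their losses, while the gain from choosing is proportional to its square. The gain therefore absorbs the error, up to a remainder of order $\mathrm{KL}/n$.

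We make three contributions:

1. We prove a bound, uniform over posteriors, in which the coefficient of $\sqrt{\mathrm{KL}/n}$ falls from a constant to order $\sqrt{\gamma+1/K}$. It concerns the posterior's own predictor with an occasional comparison step, and it implies the theorem of Yin et al. up to a constant factor.
2. We show that $k$ held-out examples suffice to match the soft minimum of any bounded loss at inverse temperature $\sqrt k/2$, with no additive error. This reduces the remainder to $\mathrm{KL}/(n\sqrt k)$.
3. We prove lower bounds showing that a change to the meta-test step is necessary, and identifying regimes in which our rates are optimal.

## 2 Preliminaries

Tasks $\mathcal T_1,\dots,\mathcal T_n$ are drawn independently from $p(\mathcal T)$. Given $\mathcal T_i$, we observe a task training set $\mathcal D_i$ of $m\ge1$ points and a validation set $\mathcal D_i^*$ of $K$ points. These points $z=(x,y)$ are independent draws from $\mathcal T_i$.

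A fixed adaptation rule $q(\phi\mid\mathcal D,\theta)$ maps meta-parameters $\theta$ and a training set of any size to task parameters $\phi$. For a loss $\mathcal L\in[0,1]$, put
$$\ell(\theta,\mathcal D,z)=\mathbb E_{\phi\sim q(\phi\mid\mathcal D,\theta)}\,\mathcal L(z,\phi).$$
All maps are assumed measurable, and $Q[f]$ denotes $\mathbb E_{\theta\sim Q}f(\theta)$.

Let $\mathcal D^{(k)}$ be $\mathcal D$ with its last $k$ points removed, and define
$$L^{(k)}(\theta)=\mathbb E_{z\sim\mathcal T}\,\ell(\theta,\mathcal D^{(k)},z),\qquad \hat L_i^{(k)}(\theta)=\frac1K\sum_{z\in\mathcal D_i^*}\ell(\theta,\mathcal D_i^{(k)},z).$$
The first quantity depends on $(\mathcal T,\mathcal D)$. The error on new tasks and the empirical errors are
$$er(Q)=\mathbb E_{\mathcal T,\mathcal D}\,Q[L^{(0)}],\qquad \widehat{er}^{(k)}(Q)=\frac1n\sum_{i=1}^nQ[\hat L_i^{(k)}],\qquad \widehat{er}=\widehat{er}^{(0)}.$$

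Fix a data-independent prior $P$ and write $\mathrm{KL}(Q)=D_{\rm KL}(Q\|P)$. We use Theorem 1 of Yin et al. (2020) in the general bounded-loss form proved in their appendix. It states that, with probability at least $1-\delta$, every $Q$ satisfies
$$er(Q)\le\widehat{er}(Q)+\left(\sqrt{\frac1{2(K-1)}}+\sqrt{\frac1{2(n-1)}}\right)\sqrt{\mathrm{KL}(Q)+\log\frac{n(K+1)}\delta}.\tag{1}$$

A stronger baseline follows by treating each task as one example. The inequality of Maurer (2004) then gives, with the same quantifiers,
$$\mathrm{kl}\big(\widehat{er}(Q)\,\|\,er(Q)\big)\le\frac{\mathrm{KL}(Q)+\log(2\sqrt n/\delta)}n,\tag{2}$$
where $\mathrm{kl}$ is the binary relative entropy. Variance-sensitive inequalities give a gap of order $\sqrt{V\,\mathrm{KL}/n}+\mathrm{KL}/n$, up to logarithmic terms (Tolstikhin & Seldin, 2013; Jang et al., 2023). Here $V$ is the posterior mean of the empirical variance of $\hat L_i^{(0)}$ across tasks. These are the guarantees we seek to improve.

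## 3 The Task-Level Barrier in Meta-Learning

Suppose that each task concerns one of $d\le n$ kinds of object, and that all examples in a task share one binary label. Each kind has a slight preference for one label. The meta-parameters record a guess for each kind, and predictions ignore $\mathcal D$.

However large $K$ is, a task reveals only one noisy bit about these preferences. Every way of choosing $Q$ then has worst-case excess error of order $\sqrt{d/n}$, as Theorem 3(a) will show. Yet one example from a new task would settle any disagreement between two candidate models.

To use an example in this way, we withhold it from adaptation. The following quantity measures the cost.

**Definition 1 (Reliance on one example).** Let $\Delta(\theta,\mathcal D,z)=\ell(\theta,\mathcal D^{(1)},z)-\ell(\theta,\mathcal D,z)$. The empirical reliance of $Q$ is
$$\hat\gamma(Q)=\frac1{nK}\sum_{i=1}^n\sum_{z\in\mathcal D_i^*}Q\big[\Delta(\cdot,\mathcal D_i,z)+\Delta(\cdot,\mathcal D_i,z)^2\big].$$
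Its population counterpart is $\gamma(Q)=\mathbb E_{\mathcal T,\mathcal D,z}\,Q[\Delta+\Delta^2]$.

Reliance is always at most $2$. It is zero if predictions ignore the task training data, which is the memorizing behavior studied by Yin et al. For deterministic classifiers under the 0-1 loss, it is twice the frequency with which the last training example corrects a mistake.

Reliance can also be small for models that adapt. Consider one-step MAML with $m\ge2$, where $\phi$ is $\theta$ plus an average of per-example updates of norm at most $U$. Removing one example moves $\phi$ by at most $2U/m$. If $\mathcal L$ is $\Lambda$-Lipschitz in $\phi$, then $\hat\gamma(Q)\le4\Lambda U/m$.

Suppose also that $\nabla_\phi\mathcal L$ is $H$-Lipschitz. Since $\phi$ is the average of its $m$ leave-one-out versions, the first-order terms cancel when we average over the removed example. Exchangeability then gives $\gamma(Q)\le(2H+4\Lambda^2)U^2/m^2$.

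## 4 Meta-Testing with Held-Out Examples

### 4.1 A Challenge Decided by One Example

For $1\le k\le m$ and $\lambda>0$, define
$$R_i^{k,\lambda}(d\theta)\propto\exp\Big(-\lambda\sum_{j<i}\hat L_j^{(k)}(\theta)\Big)P(d\theta),\qquad R^{k,\lambda}=\frac1n\sum_{i=1}^nR_i^{k,\lambda}.\tag{3}$$
Each $R_i^{k,\lambda}$ minimizes a KL-regularized training objective on the first $i-1$ tasks.

Given a posterior $Q$, a probability $p\in(0,1]$, and a new training set $\mathcal D=(z_1,\dots,z_m)$, we predict as follows.

1. Draw $\theta\sim Q$. With probability $1-p$, adapt $\theta$ on $\mathcal D$ and predict as usual.
2. Otherwise, draw a challenger $\theta'\sim R^{1,p/2}$. Keep $\theta$ with probability
$$\tfrac12\big(1+\ell(\theta',\mathcal D^{(1)},z_m)-\ell(\theta,\mathcal D^{(1)},z_m)\big),$$
and take $\theta'$ otherwise. Adapt the winner on $\mathcal D^{(1)}$ and predict.

Let $er_p(Q)$ be the expected loss of this procedure on a new task, given the meta-training data. The procedure uses the same $m$ examples as the original predictor and coincides with it with probability at least $1-p$.

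### 4.2 Does the Challenge Improve the Guarantee?

**Theorem 1.** *Fix a data-independent prior $P$ and $p,\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $Q$,*
$$er_p(Q)\le\widehat{er}(Q)+p\Big(\hat\gamma(Q)+\frac1{3K}\Big)+\frac{2\big(\mathrm{KL}(Q)+\log\frac2\delta\big)}{pn}+\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{4}$$
*For any data-dependent $Q$, the inequality also holds in expectation with both occurrences of $\log(2/\delta)$ replaced by zero.*

The probability $p$ can be selected from the data.

**Corollary 1.** *Put $J=\lceil\log_4n\rceil+1$ and $C(Q)=\mathrm{KL}(Q)+\log(2J/\delta)$. Choose $p(Q)\in\{1,\frac12,\dots,2^{1-J}\}$ to minimize the right side of (4), with $\delta/J$ in place of $\delta$. With probability at least $1-\delta$, simultaneously for all $Q$,*
$$er_{p(Q)}(Q)\le\widehat{er}(Q)+3\sqrt{\Big(\hat\gamma(Q)_++\frac1{3K}\Big)\frac{C(Q)}n}+\frac{2C(Q)}n+\sqrt{\frac{\log(2J/\delta)}{2n}}.\tag{5}$$

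Both proofs are in Appendix A.2. They assume no similarity between tasks, no convexity, and no noise condition. The last term does not involve $\mathrm{KL}$. A term of order $n^{-1/2}$ is needed even for a single model, because its error is estimated from $n$ tasks.

**Comparison with earlier bounds.** When $\widehat{er}$ and $V$ are of constant order, every baseline in Section 2 has a complexity term of order at least $\sqrt{\mathrm{KL}/n}$. For memorizing models, (5) replaces it by
$$\sqrt{\frac{\mathrm{KL}}{nK}}+\frac{\mathrm{KL}}n.$$
For large $K$, making the complexity term at most $\epsilon$ thus takes order $\mathrm{KL}/\epsilon$ tasks instead of $\mathrm{KL}/\epsilon^2$.

Theorem 1 also contains the original result up to a constant factor. Indeed, $er(Q)\le er_p(Q)+p$ and $\hat\gamma\le2$. A grid value of $p$ of order $\min\{1,\sqrt{C(Q)/n}\}$ therefore gives $er(Q)-\widehat{er}(Q)=O(\sqrt{C(Q)/n})$. When reliance is large, a baseline may be numerically better than (5). After splitting $\delta$ between the two, one can deploy whichever predictor has the smaller certificate.

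**The training objective.** For fixed $p$, minimizing (4) means minimizing
$$\widehat{er}(Q)+p\hat\gamma(Q)+\beta\,\mathrm{KL}(Q),\qquad\beta=\frac2{pn}.$$
This is weight meta-regularization with an added reliance term. The minimization may be restricted to Gaussian posteriors.

**Remark 1.** The challenger may also come from a different training procedure. Replace $R_i^{1,p/2}$ by any distribution $R_i$ computed from the first $i-1$ tasks, such as a Gaussian. Then (4) holds with the additional observable term
$$\frac p2\Big(\frac1n\sum_iR_i[\hat L_i^{(1)}]-\widehat{er}^{(1)}(Q)\Big).$$

### 4.3 Holding Out Several Examples

Bounds (2) and (5) both lose their content when $\mathrm{KL}\gg n$. Further held-out examples let us pass this threshold. For a distribution $\rho$ and a bounded function $F$, define the soft minimum
$$\Phi_\lambda(\rho,F)=-\frac1\lambda\log\rho[e^{-\lambda F}],\qquad\Phi_0(\rho,F)=\rho[F].$$

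**Lemma 1.** *Let $f(\theta,z)\in[0,1]$, let $z_1,\dots,z_k$ be i.i.d., and put $F(\theta)=\mathbb Ef(\theta,z_1)$. Starting from any fixed distribution $\rho_0$, define*
$$\rho_j(d\theta)=\Big(1+\frac{\rho_{j-1}[f(\cdot,z_j)]-f(\theta,z_j)}{\sqrt k}\Big)\rho_{j-1}(d\theta).\tag{6}$$
*Then $\mathbb E\,\rho_k[F]\le\Phi_\lambda(\rho_0,F)$ for every $0\le\lambda\le\sqrt k/2$.*

The usual guarantee for a Gibbs update has an additional term $\lambda/(8k)$. Removing it matters here, because that term does not decrease with the number of tasks.

Given $k$ and $\lambda$, our second predictor starts from $R^{k,\lambda}$. It updates this distribution on the last $k$ points of $\mathcal D$, using $f(\theta,z)=\ell(\theta,\mathcal D^{(k)},z)$:

- If $\lambda\le\sqrt k/2$, it applies (6).
- Otherwise, it reweights by $\exp(-\frac\lambda k\sum_jf(\theta,z_j))$ and normalizes.

It then draws $\theta$ from the result and adapts on $\mathcal D^{(k)}$. Denote its error on new tasks by $er_{k,\lambda}$.

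**Theorem 2.** *Fix $P$, $1\le k\le m$, $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $Q$,*
$$er_{k,\lambda}\le\widehat{er}^{(k)}(Q)+\frac{\mathrm{KL}(Q)}{\lambda n}+\frac\lambda{8K}+\frac\lambda{8k}\mathbf 1\Big\{\lambda>\frac{\sqrt k}2\Big\}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{7}$$
*The inequality also holds in expectation without the last term. For any $r>0$, there is a $\lambda=\lambda(r,k,K)$ for which the three middle terms sum to at most*
$$\sqrt{\frac r{2K}}+\frac{\min\{2r,\sqrt{r/2}\}}{\sqrt k}\tag{8}$$
*whenever $\mathrm{KL}(Q)\le rn$.*

The proofs are in Appendix A.3. In Theorem 2, $Q$ serves as a comparator, and the predictor does not depend on it. The cost of withholding $k$ examples is included in $\widehat{er}^{(k)}(Q)$. Expression (8) is small whenever $r\ll\min\{k,K\}$.

### 4.4 Can the Rates Be Improved?

Consider a model with $2^d$ meta-parameter values and a uniform prior, so that $\mathrm{KL}(Q)\le d$. A *learner* is any randomized rule that predicts from the meta-training data, the new training set, and the test input. Its *excess error* is its expected loss minus $\min_\theta er(\theta)$.

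**Theorem 3.** *Let $d,n\ge1$, $1\le m\le K$, $r=d/n$ and $c=1/100$. For each statement below, there is a model with $2^d$ meta-parameter values and the 0-1 loss for which it holds.*

*(a) The model ignores $\mathcal D$, and every learner that outputs a posterior $Q$ and incurs $er(Q)$ has excess error at least $c\min\{1,\sqrt r\}$ on some task distribution.*

*(b) The model ignores $\mathcal D$, and every learner has excess error at least*
$$c\min\Big\{1,\ \sqrt{\frac rK}+\frac{\min\{r,\sqrt r\}}{\sqrt m}\Big\}$$
*on some task distribution.*

*(c) For a given $\gamma_0\in(0,1]$, every learner has excess error at least $c\min\{\gamma_0,\sqrt{\gamma_0r}\}$ on some task distribution with $\max_\theta\gamma(\theta)\le\gamma_0$.*

The proof is in Appendix A.4. Part (a) shows that no inequality for the unchanged predictor can deliver our rates. Part (b) matches Theorem 2 with $k=m$, up to constants and truncation at $1$. It therefore determines the minimax rate for competing with memorizing models, for all $d$, $n$ and $m\le K$.

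For Theorem 1, suppose that $\max_\theta\gamma(\theta)\le\gamma_0$, and choose $\theta$ to minimize $\widehat{er}+p\hat\gamma$. With the best $p$, the expectation form gives excess error
$$O\Big(\min\big\{1,\sqrt{(\gamma_0+1/K)\,r}+r\big\}\Big).$$
By (b) and (c), this is optimal for every $m\le K$ when $r\le\gamma_0+1/K$, and for every $r$ when $m=1$.

## 5 Related Work

PAC-Bayes bounds for meta-learning were developed by Pentina & Lampert (2014) and Amit & Meir (2018), whose argument underlies (1). Subsequent work addresses few-shot targets (Ding et al., 2021), stable base learners (Farid & Majumdar, 2021), and fast rates at small training error (Guan & Lu, 2022; Zakerinia & Lampert, 2025). Our improvement does not require small training error. Reliance is related to hypothesis stability (Bousquet & Elisseeff, 2002), which we use here to reduce the task-level term.

The closest meta-learning result is that of Riou et al. (2023). They use the curvature of the Gibbs free energy to learn a prior at a cost of order $\mathrm{KL}/n$. Without a within-task Bernstein condition, their bound retains an additive within-task term that does not vanish with $n$. Lemma 1 lets us pass from the soft minimum to the actual loss without such a term. Aliakbarpour et al. (2024) reduce improper meta-learning to multitask learning. The branch $\sqrt{r/k}$ of (8) is in that spirit and follows from standard Gibbs estimates. To our knowledge, Theorem 1, Lemma 1 and the branch $r/\sqrt k$ are new.

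Small additions to a predictor's abilities are known to give fast rates elsewhere. Examples include abstention (Bousquet & Zhivotovskiy, 2021; Neu & Zhivotovskiy, 2020) and querying which of two actions is better (Bhaskara et al., 2023). Our challenge follows the same principle, with a noisy comparison taken from data that a few-shot learner already has.

Several tools are borrowed. Construction (3) is the progressive mixture (Catoni, 2004; Juditsky et al., 2008), and exponential weighting across tasks appears in Alquier et al. (2017). Lemma 1 establishes a form of mixability (Vovk, 1998) for the weighted-score update of Freeman et al. (2020). Our martingale argument follows Seldin et al. (2012), and subtracting the loss of an online reference predictor follows Mhammedi et al. (2019). The lower bounds use Assouad's method.

## 6 Conclusion and Discussion

Variation between tasks makes meta-parameters harder to select in advance, but easier to compare on a new task. One held-out example balances these effects. The resulting bound replaces the variance between tasks with the model's reliance on a single example, and additional held-out examples extend the analysis beyond one nat of information per task.

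The results are statistical, and we report no experiments. Sampling from (3) can be expensive, while the alternative in Remark 1 is only as good as its challenger. We have shown that (8) is optimal when $k=m$. Whether a learner can do better for $k<m$ by reusing the adaptation examples remains open.

## A Appendix

### A.1 Standard Tools

Write $\mathbb E_i$ for expectation conditional on the first $i-1$ tasks and their data. We use four classical facts.

- **Variational formula.** For bounded $F$ and $\lambda>0$,
$$\Phi_\lambda(\rho,F)=\min_Q\Big\{Q[F]+\frac{D_{\rm KL}(Q\|\rho)}\lambda\Big\}.$$
The minimizer is proportional to $e^{-\lambda F}\rho$. In particular, $\Phi_\lambda$ is nonincreasing in $\lambda$.
- **Hoeffding's lemma.** If $\bar Z$ is the average of $K$ independent variables, each in an interval of length $w$, then $\mathbb Ee^{t(\bar Z-\mathbb E\bar Z)}\le e^{t^2w^2/(8K)}$ for all real $t$.
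- **Azuma–Hoeffding inequality.** For adapted $Y_i\in[0,1]$, with probability at least $1-\delta$,
$$\frac1n\sum_i(\mathbb E_iY_i-Y_i)\le\sqrt{\frac{\log(1/\delta)}{2n}}.$$
- **Pinsker's inequality.** $2\,\mathrm{TV}(\rho,\nu)^2\le D_{\rm KL}(\rho\|\nu)$.

**Lemma 2.** *Let $R_i=R_i^{k,\lambda}$ and $M_i=\Phi_\lambda(R_i,\hat L_i^{(k)})\in[0,1]$. Then, for every $Q$,*
$$\frac1n\sum_iM_i\le\widehat{er}^{(k)}(Q)+\frac{\mathrm{KL}(Q)}{\lambda n},\qquad \mathbb E_iM_i\ge\mathbb E_{\mathcal T,\mathcal D}\,\Phi_\lambda(R_i,L^{(k)})-\frac\lambda{8K}.$$

*Proof.* The normalizing constants in (3) telescope, so $\sum_iM_i=\Phi_\lambda(P,\sum_i\hat L_i^{(k)})$. The variational formula gives the first claim.

For the second, condition on the past and on $(\mathcal T_i,\mathcal D_i)$. By Jensen's inequality, the conditional mean of $M_i$ is at least $-\lambda^{-1}\log R_i[\mathbb Ee^{-\lambda\hat L_i^{(k)}}]$. Hoeffding's lemma bounds the inner expectation by $\exp(-\lambda L^{(k)}+\lambda^2/(8K))$. Averaging over $(\mathcal T_i,\mathcal D_i)$ finishes the proof. ∎

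### A.2 Proof of the One-Example Bound

Set $a=p/2\le1/2$, $\alpha=a/(1-a)\le1$ and $R_i=R_i^{1,a}$.

The function $(e^u-1-u)/u^2$ is increasing, and the power series of the exponential gives $e^a-1-a\le a\alpha/2$. Hence $e^{-ax}\le1-ax+a\alpha x^2/2$ for $x\ge-1$. Every bounded random variable $X\ge-1$ therefore satisfies
$$\log\mathbb Ee^{-aX}\le-a\,\mathbb E\Big[X-\frac\alpha2X^2\Big].\tag{9}$$

**The gain from a challenge.** Condition on the new task, on $\mathcal D^{(1)}$, and on $\theta,\theta'$. The held-out point is a fresh draw from the task. Thus $\theta$ is kept with probability $\frac12(1+L^{(1)}(\theta')-L^{(1)}(\theta))$, and the winner has expected loss
$$\frac{L^{(1)}(\theta)+L^{(1)}(\theta')}2-\frac{\big(L^{(1)}(\theta)-L^{(1)}(\theta')\big)^2}2.$$

Put $B_i=R_i[L^{(1)}]$ and $W_i=\mathrm{Var}_{R_i}(L^{(1)})$. Both are functions of $(\mathcal T,\mathcal D)$. If the challenger is drawn from $R_i$, the whole procedure started at $\theta$ has error
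$$e_i(\theta)=\mathbb E_{\mathcal T,\mathcal D}\Big[(1-2a)L^{(0)}+aL^{(1)}-a(L^{(1)}-B_i)^2+a(B_i-W_i)\Big].$$
By (3), $er_p(Q)=\frac1n\sum_iQ[e_i]$.

Define
$$g=\ell(\theta,\mathcal D,z)+\alpha(\Delta+\Delta^2),\qquad G=\mathbb E_zg,\qquad S=\mathbb E_z\Delta^2,\qquad X_i=G-B_i.$$
Since $g$ is a convex combination of two losses plus $\alpha\Delta^2$, it lies in $[0,1+\alpha]$. In particular, $X_i\ge-1$. The definition of $g$ also gives
$$(1-2a)L^{(0)}+aL^{(1)}=(1-a)G-aS.$$

Next, $g-\ell(\theta,\mathcal D^{(1)},z)=-\Delta\,(1-\alpha(1+\Delta))$, and $\alpha(1+\Delta)\in[0,2]$. This difference has absolute value at most $|\Delta|$, so $(G-L^{(1)})^2\le S$. Consequently,
$$X_i^2\le2S+2(L^{(1)}-B_i)^2.$$

Let $u_i(\theta)=\mathbb E_{\mathcal T,\mathcal D}[X_i-\frac\alpha2X_i^2]$, which depends on the data only through the first $i-1$ tasks. Substituting the last two displays into the formula for $e_i$, and using $(1-a)\alpha=a$, we obtain
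$$e_i(\theta)\le(1-a)u_i(\theta)+\mathbb E_{\mathcal T,\mathcal D}\big[(1-a)B_i+a(B_i-W_i)\big].\tag{10}$$

**Generalization relative to the challenger.** Put
$$\hat B_i=R_i[\hat L_i^{(1)}],\qquad\hat X_i(\theta)=\frac1K\sum_{z\in\mathcal D_i^*}g(\theta,\mathcal D_i,z)-\hat B_i.$$
Given the past and $(\mathcal T_i,\mathcal D_i)$, the variable $\hat X_i$ is an average of $K$ independent terms in $[-1,1+\alpha]$ with mean $X_i$. Hoeffding's lemma followed by (9) gives
$$\mathbb E_i\exp\big(a(u_i-\hat X_i-b)\big)\le1,\qquad b=\frac{a(2+\alpha)^2}{8K}.$$

By iterated conditioning and Fubini's theorem,
$$Z=P\Big[\exp\Big(a\sum_i(u_i-\hat X_i-b)\Big)\Big]$$
satisfies $\mathbb EZ\le1$. The variational formula gives, for every $Q$,
$$\frac1n\sum_iQ[u_i]\le\widehat{er}(Q)+\alpha\hat\gamma(Q)-\frac1n\sum_i\hat B_i+b+\frac{\mathrm{KL}(Q)+\log Z}{an}.\tag{11}$$

**The error of the challenger.** Apply (9) to $L^{(1)}(\theta')-B_i$ with $\theta'\sim R_i$. This gives $\Phi_a(R_i,L^{(1)})\ge B_i-\frac\alpha2W_i\ge B_i-W_i$.

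Take $M_i$ from Lemma 2 with $k=1$ and $\lambda=a$, and put
$$Y_i=(1-a)\hat B_i+aM_i\in[0,1],\qquad\xi=\frac1n\sum_i(\mathbb E_iY_i-Y_i).$$
By Lemma 2, the last term of (10) is at most $\mathbb E_iY_i+a^2/(8K)$. Its average over $i$ is therefore at most
$$\frac{1-a}n\sum_i\hat B_i+a\Big(\widehat{er}^{(1)}(Q)+\frac{\mathrm{KL}(Q)}{an}\Big)+\frac{a^2}{8K}+\xi.\tag{12}$$

**Combining the estimates.** Insert (11) and (12) into (10). The terms in $\hat B_i$ cancel. Since $\Delta\le\Delta+\Delta^2$, we have $\widehat{er}^{(1)}\le\widehat{er}+\hat\gamma$. Also,
$$(1-a)b+\frac{a^2}{8K}=\frac a{8K}\Big(4+\frac{a^2}{1-a}+a\Big)\le\frac{5a}{8K}\le\frac p{3K}.$$
Thus, for every $Q$,
$$er_p(Q)\le\widehat{er}(Q)+p\Big(\hat\gamma(Q)+\frac1{3K}\Big)+\frac{\mathrm{KL}(Q)+(1-a)\log Z}{an}+\xi.$$

By Markov's inequality, $\log Z\le\log(2/\delta)$ with probability at least $1-\delta/2$. By the Azuma–Hoeffding inequality, $\xi\le\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. Together these prove (4). The expectation form follows from $\mathbb E\log Z\le0$ and $\mathbb E\xi=0$. ∎

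**Proof of Remark 1.** Inequalities (10) and (11) use only that $R_i$ depends on earlier tasks. Drop $-aW_i$ from (10) and take $Y_i=\hat B_i$. Then (12) holds with its parenthesis replaced by $\frac1n\sum_i\hat B_i$. Add and subtract $a\,\widehat{er}^{(1)}(Q)$ and conclude as above. ∎

**Proof of Corollary 1.** Take a union bound over the $J$ values of $p$. Fix $Q$ with finite divergence, and write $C=C(Q)$ and $A=\hat\gamma(Q)_++1/(3K)$. Since $A\le7/3$ and $C\ge\log2$, the value $p^*=\sqrt{2C/(An)}$ is at least $(2n)^{-1/2}$. The smallest grid point is at most $n^{-1/2}$.

If $p^*\le1$, some grid point $p$ is within a factor $\sqrt2$ of $p^*$, and
$$pA+\frac{2C}{pn}=\sqrt{\frac{2AC}n}\Big(\frac p{p^*}+\frac{p^*}p\Big)\le3\sqrt{\frac{AC}n}.$$
If $p^*>1$, take $p=1$ and use $A\le\sqrt{2AC/n}$. ∎

### A.3 Proof of the Bound for Several Examples

**Proof of Lemma 1.** Put $\eta=1/\sqrt k$ and $h=\eta/2$. The factor in (6) is nonnegative and has mean one under $\rho_{j-1}$, so each $\rho_j$ is a distribution.

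Let $\rho'$ be the update of a fixed $\rho$ on one fresh point $z$. We show that
$$\mathbb E\,\Phi_s(\rho',F)\le\Phi_{s+h}(\rho,F)\qquad\text{for }s\in\{0,h,\dots,(k-1)h\}.\tag{13}$$
Iterating (13) gives $\mathbb E\rho_k[F]\le\Phi_{kh}(\rho_0,F)$. Since $kh=\sqrt k/2$, the lemma then follows from monotonicity in $\lambda$.

*Changing the temperature.* Let $\psi(t)=\log\rho[e^{t(\rho[F]-F)}]\ge0$ and $\nu_t\propto e^{-tF}\rho$. Then $\psi'(t)=\rho[F]-\nu_t[F]$, while $\psi''$ and $\psi'''$ are the second and third central moments of $-F$ under $\nu_t$. As $F\in[0,1]$, we have $|\psi'''|\le\psi''$. Hence $\psi''(t+v)\le e^v\psi''(t)$ for $v\ge0$.

Define
$$w(t)=\int_0^1\psi''(ut)\,du.$$
Then $w(t)=\psi'(t)/t$ for $t>0$, $w(0)=\mathrm{Var}_\rho(F)$, and $w(s+v)\le e^vw(s)$. Since $\Phi_t(\rho,F)=\rho[F]-\psi(t)/t$ and $(\psi(t)/t)'\le w(t)$, we get
$$\Phi_s(\rho,F)-\Phi_{s+h}(\rho,F)\le(e^h-1)w(s)\le\tfrac34\eta\,w(s).\tag{14}$$
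The last step uses $e^h-1\le3h/2$ for $h\le1/2$.

*Updating the distribution.* For $s=0$, direct calculation gives
$$\Phi_0(\rho,F)-\mathbb E\Phi_0(\rho',F)=\eta\,w(0).$$
For $s>0$, we have $k\ge2$ and hence $\eta<3/4$. Put $X=\rho[f(\cdot,z)]-\nu_s[f(\cdot,z)]$. Then
$$\Phi_s(\rho,F)-\Phi_s(\rho',F)=\frac1s\log(1+\eta X),\qquad\mathbb EX=s\,w(s).$$
Pinsker's inequality, applied in both directions, gives
$$4X^2\le4\,\mathrm{TV}(\rho,\nu_s)^2\le D_{\rm KL}(\rho\|\nu_s)+D_{\rm KL}(\nu_s\|\rho)=s^2w(s).$$
Since $\log(1+x)\ge x-2x^2$ for $x\ge-3/4$, and $\eta s\le1/2$, it follows that
$$\Phi_s(\rho,F)-\mathbb E\Phi_s(\rho',F)\ge\eta\,w(s)\Big(1-\frac{\eta s}2\Big)\ge\tfrac34\eta\,w(s).$$
In both cases, comparison with (14) proves (13). ∎

**Proof of Theorem 2.** Write $R=R^{k,\lambda}$ and $\epsilon=\frac\lambda{8k}\mathbf 1\{\lambda>\sqrt k/2\}$. Condition on the meta-training data, the new task and $\mathcal D^{(k)}$. Put $F=L^{(k)}$, and let $\rho$ be the updated distribution. We claim that
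$$\mathbb E\rho[F]\le\Phi_\lambda(R,F)+\epsilon.$$

For $\lambda\le\sqrt k/2$, this is Lemma 1. Otherwise, let $\hat F$ be the average held-out loss and let $\nu\propto e^{-\lambda F}R$. By the variational formula and the optimality of $\rho$,
$$\begin{aligned}\rho[F]&\le\rho[\hat F]+\frac{D_{\rm KL}(\rho\|R)}\lambda+\frac1\lambda\log R[e^{\lambda(F-\hat F)}]\\&\le\nu[\hat F]+\frac{D_{\rm KL}(\nu\|R)}\lambda+\frac1\lambda\log R[e^{\lambda(F-\hat F)}].\end{aligned}$$
The first two terms have total expectation $\Phi_\lambda(R,F)$. The last has expectation at most $\lambda/(8k)$, by Jensen's inequality and Hoeffding's lemma. This proves the claim.

The map $\rho\mapsto\Phi_\lambda(\rho,F)$ is convex. Averaging over the new task and applying Lemma 2 therefore gives
$$er_{k,\lambda}\le\frac1n\sum_i\mathbb E_{\mathcal T,\mathcal D}\,\Phi_\lambda(R_i^{k,\lambda},L^{(k)})+\epsilon\le\frac1n\sum_i\mathbb E_iM_i+\frac\lambda{8K}+\epsilon.$$
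The Azuma–Hoeffding inequality and the first part of Lemma 2 give (7). Taking expectations instead gives the expectation form.

For (8), the choice $\lambda=\min\{\sqrt{8Kr},\sqrt k/2\}$ bounds the three terms by $\sqrt{r/(2K)}+2r/\sqrt k$. The choice $\lambda=\sqrt{8r/(1/K+1/k)}$ bounds them by $\sqrt{r/(2K)}+\sqrt{r/(2k)}$. Use the better of the two. ∎

### A.4 Proof of the Lower Bounds

Draw $\sigma$ uniformly from $\{\pm1\}^d$. In each construction we bound the learner's loss minus $er(\sigma)$ from below, on average over $\sigma$. Some value of $\sigma$ then attains the bound.

**A testing estimate.** Call a random sign with mean $\varepsilon\sigma_u$ a *$u$-sign*. For $\varepsilon\le1/3$, its laws under the two values of $\sigma_u$ have divergence $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$.

Suppose that the observations depend on $\sigma_u$ only through independent $u$-signs. Suppose also that their number is determined independently of $\sigma$ and of the signs, and has mean at most $N$. Set
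$$\varepsilon=\tfrac13\min\{1,N^{-1/2}\}.$$
By the chain rule and data processing, flipping $\sigma_u$ changes the law of the observations by a divergence of at most $1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every guess of $\sigma_u$ is therefore wrong with probability at least $1/4$. It follows that predicting a fresh $u$-sign incurs loss at least $\varepsilon/4$ above that of predicting $\sigma_u$.

For parts (a) and (b), the inputs are $\{0,1,\dots,d\}$. The model $\theta\in\{\pm1\}^d$ predicts $\theta_x$ at $x\ge1$ and $+1$ at $x=0$.

**Part (a).** A task draws $u$ uniformly from $\{1,\dots,d\}$ and draws one $u$-sign $y$. All of its points equal $(u,y)$. A draw from $Q$ depends only on the meta-training data, so the testing estimate applies with $N=n/d$. The excess error is at least $\frac1{12}\min\{1,\sqrt r\}$.

**Part (b).** We use two families of task distributions.

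In the first, all tasks are identical. Each input $x$ is uniform on $\{1,\dots,d\}$, and its label is a fresh $x$-sign. The learner sees $n(m+K)+m\le3nK$ labeled points, so we may take $N=3nK/d$. The excess error is at least
$$\tfrac1{12}\min\big\{1,\sqrt{r/(3K)}\big\}.\tag{15}$$

In the second, form $t=\min\{d,2n\}$ disjoint blocks of $s=\lfloor d/t\rfloor$ nonzero inputs. Each block defines a task of probability $1/(2n)$, with inputs uniform on the block and fresh $x$-signs as labels. Any remaining probability goes to the task concentrated at $(0,+1)$.

The new task is a block absent from meta-training with probability
$$\frac t{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac t{4n}.$$
This event is independent of $\sigma$. Conditional on it and on the test input, the testing estimate applies with $N=m/s$. Outside the event, the conditional excess is nonnegative because $\sigma$ is Bayes optimal on every task. The excess error is thus at least $\frac t{48n}\min\{1,\sqrt{s/m}\}$.

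If $d\le2n$, then $t=d$ and $s=1$. Otherwise, $t=2n$ and $s\ge r/4$. In both cases the excess error is at least
$$\frac1{48}\min\Big\{1,\frac{\min\{r,\sqrt r\}}{\sqrt m}\Big\}.\tag{16}$$
The larger of (15) and (16) is at least their average, which proves (b).

**Part (c).** Take $N=\gamma_0/r$, with the corresponding $\varepsilon$. Choose a finite field $\mathbb F$ of odd order, large enough that $m+1$ uniform draws contain a repetition with probability $\zeta\le\varepsilon/16$.

With probability $1-\gamma_0/2$, a task is concentrated at a special input with label $0$, which every model predicts correctly. Otherwise, the task draws a uniform $u\in\{1,\dots,d\}$, a $u$-sign $\tau$, and a uniform polynomial $f$ over $\mathbb F$ of degree less than $m$. Its points have input $(u,v)$, with $v$ uniform on $\mathbb F$, and label $f(v)+\tau v^m$.

Given $m$ training points with distinct values of $v$, the model $\theta\in\{\pm1\}^d$ predicts with the unique interpolating polynomial of degree $m$ and leading coefficient $\theta_u$. In all other cases it predicts $0$. Since $\Delta=0$ on the special task and $\Delta+\Delta^2\le2$ elsewhere, we have $\gamma(\theta)\le\gamma_0$.

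Condition on the new task being nonspecial and on its $m$ training inputs and test input being distinct. The training labels are then uniform and independent of $\tau$. Given these labels, the two values of $\tau$ produce distinct test labels, which differ by $2\prod_{j\le m}(v^*-v_j)\ne0$. Any other prediction is certainly wrong. The learner can therefore do no better than guess a fresh $u$-sign, for which the model $\sigma$ guesses $\sigma_u$.

The meta-training data involve $\gamma_0n/(2d)\le N$ $u$-signs in expectation, so the conditional excess is at least $\varepsilon/4$. When inputs repeat, the excess is at least $-1$, and on the special task it is nonnegative. Altogether, the excess error is at least
$$\frac{\gamma_0}2\Big((1-\zeta)\frac\varepsilon4-\zeta\Big)\ge\frac{\gamma_0\varepsilon}{16}=\frac1{48}\min\{\gamma_0,\sqrt{\gamma_0r}\}.\qquad∎$$
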